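\documentclass{article}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{abridged}{Theorem~\ref{thm:main} and Lemma~\ref{lem:growth}, abridged}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\gap}{\mathsf{relgap}}
\newcommand{\chim}{\chi_{\mathsf{mono}}}
\newcommand{\chic}{\chi_{\mathsf{coef}}}
\newcommand{\Kry}{\mathcal{K}_{d}(A,\Omega)}
\newcommand{\ct}{\widetilde{c}_{\Omega}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{A short proof of the structural bound for\\ randomized small-block Lanczos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao's structural bound controls the angle between a cluster of eigenvectors and the Krylov subspace of the Randomized Small-Block Lanczos (RSBL) method by the growth of certain interpolating matrix polynomials. We give a short proof. A single recursion produces the polynomials, and they yield a basis of the Krylov subspace that is dual to the target eigenvectors. The bound is then a Frobenius norm estimate for this basis. The argument also removes a condition number from the constant, which improves its dependence on the failure probability from $\delta^{-2}$ to $\delta^{-1}$, up to logarithms.
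\end{abstract}

\section{Introduction}

After $d$ steps with a symmetric matrix $A\in\R^{n\times n}$ and a starting block $\Omega\in\R^{n\times b}$, the block Lanczos method has built the subspace
\begin{equation*}
    \Kry:=\range[\Omega,A\Omega,\dotsc,A^{d-1}\Omega].
\end{equation*}
In RSBL, $\Omega$ is Gaussian and the method is asked for $bd$ eigenvalues, possibly many more than $b$. To single them out, write
\begin{equation}
    \label{eq:A}
    A=Q\Lambda Q^{\T}+Q_{\perp}\Lambda_{\perp}Q_{\perp}^{\T},
    \qquad \Lambda=\diag\{\Lambda_{1},\dotsc,\Lambda_{d}\},
\end{equation}
where $[Q,Q_{\perp}]$ is orthogonal, and $\Lambda_{i}\in\R^{b\times b}$ and $\Lambda_{\perp}$ are diagonal. Clustering of the target eigenvalues enters the convergence analysis through the largest principal angle between $\range(Q)$ and $\Kry$.

For $b=1$, this angle is estimated by Lagrange interpolation \cite{Saad,MMM,KS24}. For $b>1$, Chen, Epperly, Meyer, Musco and Rao \cite{Chen} obtain an estimate when all target eigenvalues are distinct. Shao \cite[Thm.~3]{Shao} needs separation only between different blocks, as measured by
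\begin{equation*}
    \gap_{b}:=\frac{\min_{k}g_{k}}{\lambda_{\max}-\lambda_{\min}}.
\end{equation*}
Here $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of $A$, and $g_{k}$ is the distance from the spectrum of $\Lambda_{k}$ to the spectra of the other $\Lambda_{i}$. This note proves Shao's theorem with a smaller constant.

\begin{abridged}
If $\Omega$ is Gaussian and $\gap_{b}>0$, then almost surely
\begin{equation*}
    \tan\angle\bigl(\range(Q),\Kry\bigr)\leq \ct\, G_{d}\leq \ct\Bigl(\frac{\chim\chic}{\gap_{b}}\Bigr)^{d-1}.
\end{equation*}
The quantities $G_{d}$, $\chim$ and $\chic$ are defined in Section~\ref{sec:growth}, and $\ct$ is Shao's constant $c_{\Omega}$ with a condition number deleted.
\end{abridged}

\paragraph{Relation to \cite{Shao}.}
The original proof bounds the tangent by the norm of a quotient of block Vandermonde matrices, and this norm by an extremal problem over matrix polynomials. It then combines a norm inequality for matrix arguments with the interpolation theorem of \cite{DTW}. The interpolating polynomials are factored by means of latent vectors and the generalized B\'ezout theorem, and two separate genericity arguments justify the inverses.

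Two changes remove most of these steps. First, we multiply the polynomials up from linear factors, so that one lemma gives their existence and their product form. Second, we treat the unwanted eigenvalues one at a time, whereas \cite{Shao} groups them into nonsymmetric $b\times b$ matrices. Outside the cluster the polynomials are then evaluated only at scalars, and the identity \eqref{eq:row} replaces the extremal problem, the norm inequality and the interpolation theorem. We retain from \cite{Shao} the choice of interpolation nodes, the test of genericity at identity blocks, the growth estimate and the union bound.

The printed statement in \cite{Shao} needs two corrections: the factors in its formula for the polynomials are in reverse order, and an exponent is missing from its estimate of $c_{\Omega}$. Section~\ref{sec:printed} shows that both corrections are necessary. Our constant $\ct$ satisfies the estimate as printed.

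\paragraph{Relation to \cite{KS26}.}
Kressner and Shao have since proved the probabilistic bound of order $\gap_{b}^{-(d-1)}$ conjectured in \cite{Shao}, with a prefactor exponential in $bd$. They use positive and negative moments of block Krylov determinants and a combinatorial comparison of colorings. Their result does not give the almost sure inequality in terms of $G_{d}$, and we do not reprove it. We know of no earlier proof of that inequality other than the original one.

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean or spectral, and $\norm{\cdot}_{\mathsf{F}}$ is the Frobenius norm. A Gaussian matrix has independent standard normal entries. For a subspace $\mathcal{V}$ of dimension $bd$, the largest principal angle is given by
\begin{equation}
    \label{eq:tan}
    \tan\angle\bigl(\range(Q),\mathcal{V}\bigr)=\sup_{0\neq y\in\mathcal{V}}\frac{\norm{Q_{\perp}^{\T}y}}{\norm{Q^{\T}y}}.
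\end{equation}

\section{Matrix polynomials}

As in \cite{Shao}, a polynomial $P(\lambda)=\sum_{s}\lambda^{s}C_{s}$ with $C_{s}\in\R^{b\times b}$ is evaluated at $X\in\R^{b\times b}$ by $P(X):=\sum_{s}X^{s}C_{s}$. In this section, $\Lambda_{1},\dotsc,\Lambda_{d}$ have pairwise disjoint spectra, $\Omega_{1},\dotsc,\Omega_{d}$ are independent $b\times b$ Gaussian matrices, and
\begin{equation*}
    B_{i}:=\Omega_{i}^{-1}\Lambda_{i}\Omega_{i}.
\end{equation*}

\subsection{Fundamental matrix polynomials}

We build the analogue of the Lagrange basis by adjoining one root at a time. This is a classical device of noncommutative algebra that goes back to Wedderburn; see \cite{LLO,GR}.

Fix $k$ and start from $P=I$. For $i=d,d-1,\dotsc,1$, skipping $i=k$, perform the step
\begin{equation}
    \label{eq:step}
    \widehat{B}_{k,i}:=P(B_{i})^{-1}B_{i}P(B_{i}),
    \qquad
    P(\lambda)\leftarrow P(\lambda)(\lambda I-\widehat{B}_{k,i}).
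\end{equation}
With the final $P$, which is a product of $d-1$ linear factors, put
\begin{equation}
    \label{eq:F}
    S_{k}:=P(B_{k}),\qquad F_{k}(\lambda):=P(\lambda)S_{k}^{-1}.
\end{equation}

\begin{lemma}
    \label{lem:F}
    Almost surely, all the inverses above exist, and $F_{k}(B_{i})=\delta_{ik}I$ for $1\leq i,k\leq d$.
\end{lemma}

\begin{proof}
    The polynomial produced by step \eqref{eq:step} takes at $X$ the value
    \begin{equation*}
        XP(X)-P(X)\widehat{B}_{k,i}.
    \end{equation*}
    This is zero whenever $P(X)=0$, and it is zero at $X=B_{i}$ by the choice of $\widehat{B}_{k,i}$. Hence the final $P$ vanishes at every $B_{i}$ with $i\neq k$, and \eqref{eq:F} gives $F_{k}(B_{i})=\delta_{ik}I$.

    It remains to justify the inverses. At the point $\Omega_{1}=\dotsb=\Omega_{d}=I$, all matrices are diagonal and $\widehat{B}_{k,i}=\Lambda_{i}$. Each matrix to be inverted is there a possibly empty product of differences $\Lambda_{i}-\Lambda_{j}$ with $i\neq j$, and so is nonsingular. By induction over the steps, its determinant is therefore a quotient of two polynomials in the entries of $\Omega_{1},\dotsc,\Omega_{d}$, neither of which vanishes at that point. A nonzero polynomial vanishes only on a null set.
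\end{proof}

The lemma says that the coefficients of $F_{1},\dotsc,F_{d}$ form a right inverse of the square block Vandermonde matrix $[B_{i}^{s}]_{1\leq i\leq d,\,0\leq s<d}$. So no other polynomials of degree less than $d$ take these values, and the $F_{k}$ are the fundamental matrix polynomials of \cite{DTW} and \cite[Def.~3]{Shao}.

\subsection{Growth outside the cluster}
\label{sec:growth}

Let $J$ be a compact interval that contains every eigenvalue in $\Lambda$ and none in $\Lambda_{\perp}$. The structural bound is stated in terms of
\begin{equation}
    \label{eq:G}
    G_{d}:=\max_{1\leq k\leq d}\ \sup_{\lambda\in[\lambda_{\min},\lambda_{\max}]\setminus J}\norm{F_{k}(\lambda)}.
\end{equation}
The next estimate, which follows \cite[Sec.~2.5]{Shao}, serves only to pass from $G_{d}$ to $\gap_{b}$. For $d\geq2$, let $\chim$ be the least number $\chi\geq1$ such that $\norm{aI-\widehat{B}_{k,i}}\leq\chi\norm{aI-\Lambda_{i}}$ for both endpoints $a$ of $J$ and all $i\neq k$. It is finite because $\widehat{B}_{k,i}$ is similar to $\Lambda_{i}$. Let $\chic:=\max_{k}g_{k}\norm{S_{k}^{-1}}^{1/(d-1)}$.

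\begin{lemma}
    \label{lem:growth}
    For $d\geq2$, almost surely $G_{d}\leq(\chim\chic/\gap_{b})^{d-1}$.
\end{lemma}

\begin{proof}
    Take $\lambda$ as in \eqref{eq:G}, and let $a$ be the nearest endpoint of $J$. Since $a$ lies between $\lambda$ and the spectrum of $\Lambda_{i}$,
    \begin{equation*}
        \norm{\lambda I-\widehat{B}_{k,i}}\leq\chim\bigl(\abs{\lambda-a}+\norm{aI-\Lambda_{i}}\bigr)
        =\chim\norm{\lambda I-\Lambda_{i}}\leq\chim(\lambda_{\max}-\lambda_{\min}).
    \end{equation*}
    Multiply these $d-1$ bounds and $\norm{S_{k}^{-1}}\leq(\chic/g_{k})^{d-1}$.
\end{proof}

\section{Cluster robustness of RSBL}

\subsection{The structural bound}

\begin{theorem}
    \label{thm:main}
    Let $A$ be as in \eqref{eq:A}, with $n=mb$ for an integer $m>d$. Suppose that $\Lambda_{1},\dotsc,\Lambda_{d}$ have pairwise disjoint spectra, all contained in a compact interval $J$ that avoids the spectrum of $\Lambda_{\perp}$. For a Gaussian $\Omega\in\R^{n\times b}$, denote the consecutive $b\times b$ blocks of $[Q,Q_{\perp}]^{\T}\Omega$ by $\Omega_{1},\dotsc,\Omega_{m}$. Define $G_{d}$ by \eqref{eq:G}, and set
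    \begin{equation*}
        \ct:=\sqrt{dn-bd^{2}}\,\max_{i\leq d}\norm{\Omega_{i}^{-1}}\,\max_{j>d}\norm{\Omega_{j}},
        \qquad
        c_{\Omega}:=\ct\,\max_{j>d}\norm{\Omega_{j}}\norm{\Omega_{j}^{-1}}.
    \end{equation*}
    Then almost surely
    \begin{equation}
        \label{eq:main}
        \tan\angle\bigl(\range(Q),\Kry\bigr)\leq\ct\,G_{d}\leq c_{\Omega}\,G_{d}.
    \end{equation}
    Moreover, let $0<\delta\leq1/4$ and $\tau:=2\sqrt{b}+\sqrt{2\log(2(m-d)/\delta)}$. With probability at least $1-3\delta$,
    \begin{equation}
        \label{eq:prob}
        \ct^{\,2}\leq\frac{bd^{3}(n-bd)}{\delta^{2}}\,\tau^{2}\leq\frac{(dn-bd^{2})^{3}}{\delta^{4}}\,\tau
        \qquad\text{and}\qquad
        c_{\Omega}^{2}\leq\frac{(dn-bd^{2})^{3}}{\delta^{4}}\,\tau^{4}.
    \end{equation}
\end{theorem}

\begin{proof}
    By orthogonal invariance the $\Omega_{i}$ are independent and Gaussian, so Lemma~\ref{lem:F} applies. Write $F_{k}(\lambda)=\sum_{s=0}^{d-1}\lambda^{s}C_{k,s}$ and define
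    \begin{equation*}
        Y:=[Y_{1},\dotsc,Y_{d}],\qquad Y_{k}:=\sum_{s=0}^{d-1}A^{s}\Omega\,C_{k,s}\Omega_{k}^{-1}.
    \end{equation*}
    The columns of $Y$ lie in $\Kry$. We compute their coordinates in the eigenbasis of $A$.

    If $Q_{i}$ is the $i$th block of $b$ columns of $Q$, then $Q_{i}^{\T}A^{s}\Omega=\Lambda_{i}^{s}\Omega_{i}=\Omega_{i}B_{i}^{s}$, and hence
    \begin{equation*}
        Q_{i}^{\T}Y_{k}=\Omega_{i}F_{k}(B_{i})\Omega_{k}^{-1}=\delta_{ik}I.
    \end{equation*}
    Thus $Q^{\T}Y=I_{bd}$. Since $\dim\Kry\leq bd$, the columns of $Y$ are a basis of $\Kry$.

    If $q$ is a column of $Q_{\perp}$ with eigenvalue $\mu$, then $q^{\T}A^{s}=\mu^{s}q^{\T}$, and hence
    \begin{equation}
        \label{eq:row}
        q^{\T}Y_{k}=(q^{\T}\Omega)\,F_{k}(\mu)\,\Omega_{k}^{-1}.
    \end{equation}
    Here $q^{\T}\Omega$ is a row of some $\Omega_{j}$ with $j>d$, and $\norm{F_{k}(\mu)}\leq G_{d}$. The matrix $Q_{\perp}^{\T}Y$ is made up of the $d(n-bd)$ vectors \eqref{eq:row}. By \eqref{eq:tan},
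    \begin{equation*}
        \tan\angle\bigl(\range(Q),\Kry\bigr)=\norm{Q_{\perp}^{\T}Y}\leq\norm{Q_{\perp}^{\T}Y}_{\mathsf{F}}\leq\ct\,G_{d}.
    \end{equation*}
    A condition number is at least one, so this proves \eqref{eq:main}.

    For \eqref{eq:prob} we use the standard tail bounds for a $b\times b$ Gaussian matrix $Z$ \cite[Eqs.~(2.3) and~(3.2)]{RV}:
    \begin{equation*}
        \Pr\bigl(\norm{Z}>2\sqrt{b}+t\bigr)\leq2e^{-t^{2}/2},
        \qquad
        \Pr\bigl(\norm{Z^{-1}}>\sqrt{b}/t\bigr)\leq t
        \qquad(t>0).
    \end{equation*}
    Put $r:=m-d$, so that $dn-bd^{2}=bdr$. By a union bound, each of the inequalities
    \begin{equation*}
        \max_{i\leq d}\norm{\Omega_{i}^{-1}}\leq\frac{d\sqrt{b}}{\delta},
        \qquad
        \max_{j>d}\norm{\Omega_{j}}\leq\tau,
        \qquad
        \max_{j>d}\norm{\Omega_{j}^{-1}}\leq\frac{r\sqrt{b}}{\delta}
    \end{equation*}
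    fails with probability at most $\delta$. Together they give $\ct^{\,2}\leq b^{2}d^{3}r\tau^{2}/\delta^{2}$ and $c_{\Omega}^{2}\leq(bdr)^{3}\tau^{4}/\delta^{4}$. The remaining inequality in \eqref{eq:prob} holds because $\tau\leq2\sqrt{b}+2r/\delta\leq4br/\delta\leq br^{2}/\delta^{2}$.
\end{proof}

Normalizing a basis by $Q^{\T}Y=I$ is familiar from the analysis of large blocks \cite{Saad,HMT}, and describing block Krylov vectors by matrix polynomials is standard \cite{SG}. When all $\Lambda_{i}$ are multiples of the identity, the block $Y_{1}$ appears in \cite[Example~2]{KS26}, where it gives a lower bound.

By \eqref{eq:prob}, the bound on $\ct$ grows like $\delta^{-1}\sqrt{\log(1/\delta)}$ as $\delta\to0$. This is the rate known for $b=1$ \cite[Thm.~3.1]{KS24}, so the loss in $\delta$ noted after \cite[Thm.~3]{Shao} disappears.

\subsection{Comparison with the printed statement}
\label{sec:printed}

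We now explain the two corrections to \cite{Shao}. The proofs above do not depend on this subsection.

\paragraph{The exponent of $\tau$.}
In \cite[Thm.~3]{Shao}, the inequality $c_{\Omega}^{2}\leq(dn-bd^{2})^{3}\tau/\delta^{4}$ is asserted with probability at least $1-4\delta$, although the union bound invoked there gives $\tau^{4}$. To see that the first power is too small, fix $d$, $m$ and $\delta<1/4$, and let $b\to\infty$. With probability tending to one, $\norm{\Omega_{m}}^{2}\geq b/2$ by the law of large numbers for one column, and $\norm{\Omega_{1}^{-1}},\norm{\Omega_{m}^{-1}}\geq b^{1/4}$ because $\sqrt{b}/\norm{Z^{-1}}$ converges in distribution \cite[Thm.~3.1]{RV}. Then
\begin{equation*}
    c_{\Omega}^{2}\geq b\,\norm{\Omega_{1}^{-1}}^{2}\norm{\Omega_{m}}^{4}\norm{\Omega_{m}^{-1}}^{2}\geq b^{4}/4,
\end{equation*}
whereas the printed bound is $O(b^{7/2})$. The bound on the angle that would follow from the printed inequality is nevertheless true, since $\ct$ satisfies that inequality.

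\paragraph{The order of the factors.}
In \cite{Shao}, the $F_{k}$ are defined by interpolation, and the proof relies on that property. The product formula \cite[Eq.~(11)]{Shao} and its recurrence, however, attach each new factor on the left, while \eqref{eq:step} attaches it on the right. The two agree if $d\leq2$ or $b=1$. For $d=3$, with $i<j$ the indices other than $k$, the printed formula is $(\lambda I-\widehat{B})(\lambda I-B_{j})T_{k}^{-1}$, where
\begin{equation*}
    \widehat{B}=(B_{i}-B_{j})^{-1}B_{i}(B_{i}-B_{j}),
    \qquad
    T_{k}=B_{k}(B_{k}-\widehat{B})-(B_{k}-\widehat{B})B_{j}.
\end{equation*}
Its value at $B_{j}$ is $(\widehat{B}B_{j}-B_{j}\widehat{B})T_{k}^{-1}$, which need not be zero. We have therefore formed $G_{d}$, $\chim$ and $\chic$ from the factors in the order \eqref{eq:step}.

With the printed order, the structural bound itself would fail. Take $b=2$, $d=3$, $J=[-3,3]$, $A=\diag\{1,2,-2,3,-1,-3,4,4\}$ and $[Q,Q_{\perp}]=I$, and consider the starting block given by
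\begin{equation*}
    \Omega_{1}=\Omega_{4}=I,\qquad
    \Omega_{2}=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad
    \Omega_{3}=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\end{equation*}
For $k=1,2,3$ one finds $\det(B_{i}-B_{j})=-6,10,-8$ and $\det T_{k}=60,12,-120$. So $c_{\Omega}G_{d}$, computed from the printed formula, is bounded near this starting block. On the other hand,
\begin{equation*}
    \Omega\begin{bmatrix}-5\\32\end{bmatrix}+A^{2}\Omega\begin{bmatrix}5\\-8\end{bmatrix}=[0,0,0,0,0,0,75,-96]^{\T}
\end{equation*}
is a nonzero Krylov vector orthogonal to $\range(Q)$. By \eqref{eq:tan} and continuity, the tangent exceeds any given constant almost everywhere on a small enough neighborhood, and such a neighborhood has positive probability.

\section{Conclusion}

The structural bound of \cite{Shao} follows from writing down the basis of $\Kry$ dual to the target eigenvectors and estimating its other coordinates row by row. Noncommutativity affects only the construction of the fundamental polynomials, where one conjugation per factor deals with it. The condition numbers of the blocks $\Omega_{j}$ outside the cluster play no role.

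\end{document}
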